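# Robust testing of Gaussian location mixtures: query and low-degree lower bounds and a nearly matching polynomial-time test

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples efficient procedures need to distinguish one Gaussian from a $d$-dimensional location mixture with at most $k\ge2$ components. The common covariance is unknown, and the data carry Huber contamination at level $\epsilon$. The means and covariance are bounded, $k$ and $p$ are fixed, and the alternative mixing law is at $W_p$ distance at least $h$ from every point mass. With $q=\max(2k,p)$, put

$$N_*=\frac{d^k}{h^{4k}}\Big[1+d\Big(\frac{\epsilon}{h^{2k}}\Big)^{2/k}\Big]+\frac{d^{k-1/2}}{h^{2q}}\Big[1+\sqrt d\,\Big(\frac{\epsilon}{h^{q}}\Big)^{2/(2k-1)}\Big].$$

For small $h$ and $\epsilon\le h^q$, VSTAT algorithms with polynomially many queries and polynomials of logarithmic degree need $N_*$ samples, up to logarithmic factors. A polynomial-time test that is given $\epsilon$ attains $N_*$ up to logarithmic factors whenever $\epsilon\log^{k+1}(e/\epsilon)\le ch^q$. In this range contamination leaves the order of the minimax sample size unchanged. At fixed small separation, however, it raises $N_*$ from $d^k$ to $d^{k+1}$ as $\epsilon$ grows from $d^{-k/2}$ to a small constant. For clean data and $p>2k$, the test improves the known sample bound by a factor of up to $\sqrt d$, apart from logarithms. The lower bounds treat the remote nodes of a Gaussian quadrature as outliers. The test uses a spectral certificate for directional tails that works with fewer than $d^{k+1}$ samples.

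## 1 Introduction

Schubr [1] determined the minimax rates for finite Gaussian location mixtures with unknown common covariance, following the work of Wu and Yang [2] and Doss, Wu, Yang and Zhou [3]; see also Bui [4]. By [1, Theorem 4.1], order $dh^{-2q}$ samples suffice to test at $W_p$ separation $h$, and this stays true under contamination $\epsilon\le ch^q$. Section 8 of [1] treats computation for clean data. It gives a polynomial-time test with $Cd^kh^{-2q}$ samples, and statistical-query and low-degree lower bounds at the scale $d^kh^{-4k}$. Two questions remain. Can an efficient test tolerate contamination at no extra cost, as the minimax test does? And what is the scale for $p>2k$, where the two clean bounds differ?

Section 2 states our answer to both questions and proves the lower bounds, in the same two models of computation as [1]. The mechanism is easiest to see for $p\le2k$. The hardest clean alternative lowers the moment of order $2k$ in a hidden direction by about $h^{2k}$. Outliers of total mass $\epsilon$ at distance $\ell=(h^{2k}/\epsilon)^{1/(2k)}$ restore it. The first discrepancy then has order $2k+2$ and size $h^{2k}\ell^2$, and detecting it costs $d^{k+1}/(h^{2k}\ell^2)^2$ samples. This exceeds the clean scale as soon as $\ell<d^{1/4}$. For $p>2k$, a rare component produces a second pair of regimes, governed by the moments of orders $2k-1$ and $2k$.

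Section 3 supplies the main tool for the upper bound. The scale $N_*$ can lie well below $d^{k+1}$, where a single clean observation dominates the empirical moment of order $2k+2$ in its own direction. Bounding that moment in all directions therefore gives too weak a conclusion. We use the norm of a block matrix with zero diagonal instead. Section 4 combines this certificate with convex reweighting and a scalar cumulant inequality to construct the test.

## 2 Computational scales for contaminated Gaussian location mixtures

Four planted families account for the four terms of $N_*$. Two are clean, and two hide their first moment discrepancy with outliers. A single correlation estimate gives both the query bound and the low-degree bound.

### 2.1 Model and results

Fix $k\ge2$, $1\le p<\infty$, $R>0$ and $0\le\lambda_-<\lambda_+<\infty$. All constants depend only on these parameters. A clean observation is $X=U+Z$. Here $U\sim\mu$ has at most $k$ atoms in the radius-$R$ ball of $\mathbb R^d$, and $Z\sim N(0,\Sigma)$ is independent of $U$, with $\lambda_-I\preceq\Sigma\preceq\lambda_+I$. We see $n$ independent draws from

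$$(1-\epsilon)\,\mu*N(0,\Sigma)+\epsilon B,$$

where $B$ is arbitrary under both hypotheses. With $\Delta_p(\mu)=\inf_aW_p(\mu,\delta_a)$, we test $\Delta_p(\mu)=0$ against $\Delta_p(\mu)\ge h$. Put $q=\max(2k,p)$ and $N_*=N_1+N_2$, where

$$N_1=\frac{d^k}{h^{4k}}\Big[1+d\Big(\frac{\epsilon}{h^{2k}}\Big)^{2/k}\Big],\qquad N_2=\frac{d^{k-1/2}}{h^{2q}}\Big[1+\sqrt d\,\Big(\frac{\epsilon}{h^{q}}\Big)^{2/(2k-1)}\Big].$$

A VSTAT$(n)$ oracle [5] answers a query $\varphi:\mathbb R^d\to[0,1]$ of mean $\pi$ with an arbitrary error of at most $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$.

**Theorem 2.1.** *There are $h_0,c>0$ with the following property. Let $d\ge2$, $0<h\le h_0$ and $0\le\epsilon\le h^q$, and let $D\ge2$ be even. There are a clean null law $Q$ and contaminated alternatives $P_u$, indexed by unit vectors, such that the following hold for uniform $u$ and $n\le cN_*/D^{k+1}$.*

1. *For every algorithm making at most $e^D/10$ queries, there are valid VSTAT$(n)$ oracles under which its errors in testing $Q$ against $P_u$ sum to at least $9/10$.*
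2. *If $g\in L^2(Q^{\otimes n})$ is a sum of functions of at most $D$ observations each, for example a polynomial of degree at most $D$, then*
$$\big|\mathbb E_u\mathbb E_{P_u^{\otimes n}}g-\mathbb E_{Q^{\otimes n}}g\big|\le\tfrac1{10}\operatorname{Var}_{Q^{\otimes n}}(g)^{1/2}.$$

**Theorem 2.2.** *There are $c,C>0$ and a randomized test, given $\epsilon$ and running in time polynomial in $n$ and $d$, whose two errors are each at most $1/3$ whenever $0<h\le1$,*

$$\epsilon\log^{k+1}(e/\epsilon)\le ch^q,\qquad n\ge CN_*\log^C(ed/h).$$

Running time is counted in real arithmetic, and the first condition holds when $\epsilon=0$. With $D$ of order $\log(ed/h)$ the two sample sizes agree up to logarithmic factors. Two cases are worth recording:

- For fixed small $h$, $N_*\asymp d^k+\epsilon^{2/k}d^{k+1}$.
- For $\epsilon=0$, $N_*\asymp d^kh^{-4k}+d^{k-1/2}h^{-2p}$. This closes, up to logarithms, the gap between Theorems 8.1 and 8.3 of [1] for $p>2k$.

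Theorem 2.1 concerns two restricted classes of procedures and is not a lower bound for all polynomial-time algorithms. We do not claim that our test belongs to either class. Item 1 also applies to estimating $\mu$ with $W_p$ error below $h/2$, since such an estimate gives a test. Our upper bound is for testing only.

The hidden-direction quadrature is due to Diakonikolas, Kane and Stewart [6]. Weak-signal versions appear in Dudeja and Hsu [7] and in [1], and sum-of-squares lower bounds for hidden directions are proved in [8]. Quadratures with remote nodes are used in [1, Lemma 5.3] for a partially known covariance, with all nodes inside the parameter ball. Here the remote nodes may lie as far out as $d^{1/4}$ and serve as contamination.

The closest precedent for the tradeoff is the scale $\epsilon^2d^2$ for robust covariance estimation of one Gaussian, from Mao and Wein [9] and Diakonikolas, Hopkins, Pensia and Tiegel [10]. Information-theoretic tradeoffs for robust mean testing are found in [11]. Robust learning of general mixtures with fixed $k$ is possible in polynomial time [12, 13]; those results do not identify the sample exponents. Our use of moments of the pairwise correlation follows Brennan, Bresler, Hopkins, Li and Schramm [14].

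### 2.2 Quadrature with remote nodes

We modify the last entries of a Jacobi matrix, as in Golub [15]. Write $\mathrm{He}_j$ for the monic Hermite polynomials of a standard normal variable $G$.

**Lemma 2.3.** *Fix $r\ge2$. For $y\ge x\ge x_0(r)$ there is a law with $r+1$ atoms that matches the moments of $G$ through degree $2r-1$. Of its atoms, $r-1$ lie in $[-2\sqrt r,2\sqrt r]$. One lies within $2\sqrt r$ of $x$ and has mass of order $x^{2-2r}$. One lies within $2\sqrt r$ of $-y$ and has mass of order $xy^{1-2r}$.*

*There is also a version for $y=\infty$. It has at most $r$ atoms, omits the last atom, and matches the moments through degree $2r-2$.*

*Proof.* Let $\mathsf J$ be the symmetric tridiagonal matrix indexed by $0,\dots,r$ with

$$\mathsf J_{j-1,j}=\sqrt j\quad(1\le j<r),\qquad \mathsf J_{r-1,r}=\sqrt{xy},\qquad \mathsf J_{rr}=x-y,$$

and all other diagonal entries zero. Take its spectral measure at $e_0$, whose $j$th moment is $(\mathsf J^j)_{00}$. A closed walk from $0$ of length at most $2r-1$ does not reach $r$. It therefore sees only the Hermite recurrence, and the moment is Gaussian.

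The block on $\{r-1,r\}$ has eigenvalues $x$ and $-y$, and the rest of $\mathsf J$ has norm at most $2\sqrt r$. Weyl's inequality locates the atoms.

An eigenvector with eigenvalue $z$ has entries $\mathrm{He}_j(z)/\sqrt{j!}$ for $j<r$ and last entry $\mathrm{He}_r(z)/\sqrt{(r-1)!\,xy}$. The mass at $z$ is the reciprocal of its squared norm. For large $|z|$ that squared norm has order $z^{2r-2}(1+z^2/(xy))$, which gives both masses.

Finally let $y\to\infty$ along a subsequence on which the other atoms and masses converge. The last atom's contribution to the moments of degree at most $2r-2$ tends to zero. □

### 2.3 Four planted families

Let $W$ be finitely supported and match the moments of $G$ through degree $J-1$, where $3\le J\le2k+2$. For $0<\sigma\le1/4$ put

$$Q=N(0,I),\qquad P_u=\mathcal L(\sigma Wu)*N(0,I-\sigma^2uu^\top),\qquad f_u=\frac{dP_u}{dQ}-1.$$

Multiplying all observations by $\sqrt s$, with $s=(\lambda_-+\lambda_+)/2$, makes both covariances admissible for small $\sigma$. The Hermite expansion of $f_u$ gives

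$$\langle f_u,f_v\rangle_{L^2(Q)}=F(u^\top v),\qquad F(\rho)=\sum_{j\ge J}\frac{\sigma^{2j}(\mathbb E\,\mathrm{He}_j(W))^2}{j!}\rho^j.$$

Define $\Gamma=(\mathbb E|F(u^\top v)|^D)^{1/D}$ for independent uniform $u,v$.

**Lemma 2.4.** *Suppose $|\sigma W|\le\ell$ and $\ell^4\lesssim1+d/D$. With $m=\mathbb E|\sigma W|^J$, we have $\Gamma\lesssim m^2(D/d)^{J/2}$.*

*Proof.* From $\mathrm{He}_j(z)=\mathbb E(z+iG)^j$ and $\mathbb E|G|^j\le\sqrt{j!}$,

$$\sigma^j|\mathbb E\,\mathrm{He}_j(W)|\le2^j\big(m\ell^{j-J}+\sigma^j\sqrt{j!}\big)\qquad(j\ge J).$$

Also $\sigma^J\le m$, because $\mathbb EW^2=1$. Summing the series gives $|F(\rho)|\lesssim m^2|\rho|^Je^{4\ell^2|\rho|}$.

The overlap $\rho=u^\top v$ satisfies $\mathbb Ee^{t\rho}\le e^{t^2/(2d)}$. Hence $|\rho|^J$ has $L^{2D}$ norm $O((D/d)^{J/2})$. The exponential factor has $L^{2D}$ norm at most $\min\{2e^{16D\ell^4/d},e^{4\ell^2}\}$, which is bounded. Cauchy–Schwarz completes the proof. □

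In each family we designate some atoms of $W$, of total mass at most $\epsilon$, as contamination. The mixing law $\mu_u$ is the law of $\sqrt s\,\sigma Wu$ conditioned on the other atoms. Then the rescaled $P_u$ lies in the Huber neighborhood of the corresponding clean mixture. Throughout, $h\le h_0$ is small.

**Family 1.** Let $W$ have the $k$-point Gauss–Hermite law, and put $\sigma=Ch$. There is no contamination.

**Family 2.** Use Lemma 2.3 with $r=k+1$ and $x=y=C\epsilon^{-1/(2k)}$, and put $\sigma=Ch$. The two remote atoms have total mass at most $\epsilon$ for large $C$, and we designate them as contamination. They contribute $O(x^{2-2k})$ to the moments of order at most two. The remaining $k$ atoms therefore form a bounded law with variance at least $1/2$.

For a bounded law with variance bounded below, the mean distance between two independent copies is bounded below. Thus Families 1 and 2 have $\Delta_p(\mu_u)\ge\Delta_1(\mu_u)\ge h$ for large $C$.

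**Family 3** (for $p>2k$). Use Lemma 2.3 with $r=k$, $y=\infty$ and $x=ch^{-p/(2k-2)}$. Put $\sigma=R/(2\sqrt s\,x)$. There is no contamination. The mixing law has an atom near $Ru/2$ of mass of order $c^{2-2k}h^p$, and the remaining mass lies within $O(\sigma)$ of zero. Any center is at distance at least $R/8$ from one of these two groups, so $\Delta_p(\mu_u)\ge h$ for small $c$.

**Family 4** (for $p>2k$). Keep $r,x,\sigma$ from Family 3 and take $y=Cx(h^p/\epsilon)^{1/(2k-1)}\ge x$. The atom near $-y$ has mass of order $x^{2-2k}(x/y)^{2k-1}$, which is at most $\epsilon$ for large $C$. Designate it as contamination. The other $k$ atoms are separated as in Family 3.

Put $\ell_1=(h^{2k}/\epsilon)^{1/(2k)}$ and $\ell_2=(h^p/\epsilon)^{1/(2k-1)}$. Lemma 2.3 gives the following bounds on $\ell$ and $m$, up to constants.

| Family | $J$ | $\ell$ | $m$ |
|---|---|---|---|
| 1 | $2k$ | $1$ | $h^{2k}$ |
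| 2 | $2k+2$ | $\ell_1$ | $h^{2k}\ell_1^2$ |
| 3 | $2k-1$ | $1$ | $h^p$ |
| 4 | $2k$ | $\ell_2$ | $h^p\ell_2$ |

Observe that $N_1=d^kh^{-4k}(1+d/\ell_1^4)$. If $\ell_1^4\le d/D$, use Family 2. Otherwise, including when $\epsilon=0$, use Family 1 and the bound $N_1\le(1+D)d^kh^{-4k}$. In both cases Lemma 2.4 gives $\Gamma\lesssim D^{k+1}/N_1$.

For $p\le2k$ we have $N_2\le2N_1$. For $p>2k$ we have $N_2=d^{k-1/2}h^{-2p}(1+\sqrt d/\ell_2^2)$. Using Family 4 if $\ell_2^4\le d/D$, and Family 3 otherwise, gives $\Gamma\lesssim D^k/N_2$. Hence one of the four families always satisfies

$$\Gamma\lesssim D^{k+1}/N_*.\tag{1}$$

### 2.4 Query and low-degree bounds

Choose the constant in Theorem 2.1 so that (1) gives $n\Gamma\le1/200$.

For item 2, expand the likelihood ratio $\mathbb E_u\prod_i(1+f_u(X_i))$ over subsets of the observations. Terms belonging to different subsets are orthogonal, and those with more than $D$ observations are orthogonal to $g$. The other nonconstant terms have total squared norm

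$$\sum_{j=1}^D\binom nj\mathbb EF(u^\top v)^j\le e^{n\Gamma}-1\le\frac1{100}.$$

Cauchy–Schwarz proves item 2.

For item 1, let a query $\varphi$ have means $\pi_0$ under $Q$ and $\pi_1$ under $P_u$. Put $\delta=|\pi_1-\pi_0|$. If $\pi_0$ is an invalid answer under $P_u$, then

$$\operatorname{Var}_Q\varphi\le\pi_0(1-\pi_0)\le\pi_1(1-\pi_1)+\delta\le2n\delta^2.$$

A query of zero variance has $\delta=0$. For any other query, let $\psi$ be its standardization under $Q$. Invalidity then implies $\langle\psi,f_u\rangle^2\ge1/(2n)$. On the other hand,

$$\mathbb E_u\langle\psi,f_u\rangle^D=\langle\psi^{\otimes D},\mathbb E_uf_u^{\otimes D}\rangle\le\big(\mathbb EF(u^\top v)^D\big)^{1/2}=\Gamma^{D/2}.$$

By Markov's inequality, $\pi_0$ is invalid with probability at most $(2n\Gamma)^{D/2}\le e^{-D}$ over $u$.

Let every oracle return the null mean whenever it is valid. Given the algorithm's internal randomness, its queries under the null are fixed. A union bound shows that the transcripts under $Q$ and $P_u$ agree with probability at least $9/10$. This proves Theorem 2.1.

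## 3 A spectral certificate for directional tails

One eigenvalue computation bounds the contribution of large projections to the moment of order $2r$, simultaneously in all directions. For Gaussian samples the bound remains useful between $d^r$ and $d^{r+1}$ observations.

### 3.1 Setting and result

From now on $n\ge\max(d,3)$, and $L$ denotes a quantity of the form $C(\log n)^C$ that may change between lines. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Let $\mathcal H_j(x)$ be the symmetric tensor with $\langle\mathcal H_j(x),u^{\otimes j}\rangle=\mathrm{He}_j(u^\top x)$ for unit $u$. A flattening of a tensor is the matrix obtained by dividing its indices into row and column groups.

Fix $r\ge1$; in this section constants depend only on $r$. For points $x_1,\dots,x_m$ with $m\le n$, let $A_i$ be the $d\times d^r$ flattening of $\mathcal H_{r+1}(x_i)$. Let $\mathsf M$ be the symmetric $md\times md$ matrix with blocks

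$$\mathsf M_{ii}=0,\qquad \mathsf M_{il}=A_lA_i^\top\quad(i\ne l).$$

The order of the factors matters: the Gram matrix would have blocks $A_iA_l^\top$.

**Theorem 3.1.** *(i) If $\varrho\ge d$ and $|x_i|^2\le\varrho$ for all $i$, then for every unit $u$ and $t\ge t_0(r)$,*

$$\sum_i(u^\top x_i)^{2r}\,\mathbf 1\{|u^\top x_i|\ge t\}\lesssim\|\mathsf M\|/t^2+\varrho^r.$$

*(ii) If the points are independent $N(0,S)$ with $|S-I|\le1/2$, then $\mathbb E\|\mathsf M\|\le L\big(n+\sqrt{nd^{r+1}}\big)$.*

For $n$ standard Gaussian points, optimizing $t$ certifies with probability at least $0.99$ that every set $E$ of at most $\eta n$ points and every unit $u$ satisfy

$$\frac1n\sum_{i\in E}(u^\top x_i)^{2r}\le L\Big[\eta^{1/(r+1)}\big(1+\sqrt{d^{r+1}/n}\big)^{r/(r+1)}+d^r/n\Big].$$

For $r=1$ this is the sparse singular value problem of [10]. Their sum-of-squares certificate loses a factor $d^\xi$ in time $(nd)^{O(1/\xi)}$, and it extends to sub-Gaussian data. For Gaussian data, Theorem 3.1 has only a logarithmic loss in polynomial time, and it covers the higher moments needed here. Applying Cauchy–Schwarz, removing the diagonal and regrouping indices is a known device for random tensors; see Hopkins, Shi and Steurer [16] and Ge and Ma [17]. We apply it with the sample label as one of the tensor indices.

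### 3.2 From the block norm to tails

Put $z_i=u^\top x_i$ and $b_i=A_i^\top u$. The tensor $\mathcal H_{r+1}(x)$ is a signed sum of boundedly many index permutations of the tensors $x^{\otimes(r+1-2j)}\otimes I^{\otimes j}$. Contracting one index with $u$ gives $|b_i|^2\le C\varrho^r(1+z_i^2)$. Also $\langle b_i,u^{\otimes r}\rangle=\mathrm{He}_{r+1}(z_i)$ and $u^\top\mathsf M_{il}u=\langle b_l,b_i\rangle$ for $i\ne l$.

Set $\omega_i=\|\mathsf M\|+C\varrho^r(1+z_i^2)$. For every $s\in\mathbb R^m$,

$$\Big(\sum_is_i\mathrm{He}_{r+1}(z_i)\Big)^2\le\Big|\sum_is_ib_i\Big|^2=(s\otimes u)^\top\mathsf M(s\otimes u)+\sum_is_i^2|b_i|^2\le\sum_is_i^2\omega_i.$$

The choice $s_i=\mathrm{He}_{r+1}(z_i)/\omega_i$ yields $\sum_i\mathrm{He}_{r+1}(z_i)^2/\omega_i\le1$. When $|z_i|\ge t\ge t_0$, the numerator is at least $z_i^{2r+2}/2$ and $\omega_i\le z_i^2(\|\mathsf M\|/t^2+2C\varrho^r)$. This proves (i).

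### 3.3 The block norm for Gaussian points

We use three standard tools here and in Section 4.

First, Gaussian hypercontractivity [18] states that a vector-valued polynomial of degree $j$ has $L^t$ norm at most $t^{j/2}$ times its $L^2$ norm, for $t\ge2$. A maximum over $n^{O(1)}$ polynomials of bounded degree therefore costs a factor $L$ in any fixed moment.

Second, consider independent matrices of dimension $n^{O(1)}$. For positive semidefinite $W_i$ and centered $Z_i$, the matrix Rosenthal inequalities [19] give

$$\mathbb E\Big\|\sum W_i\Big\|\le2\Big\|\sum\mathbb EW_i\Big\|+L\,\mathbb E\max\|W_i\|,\tag{2}$$

$$\mathbb E\Big\|\sum Z_i\Big\|^2\le L\Big(\Big\|\sum\mathbb EZ_iZ_i^\top\Big\|+\Big\|\sum\mathbb EZ_i^\top Z_i\Big\|+\mathbb E\max\|Z_i\|^2\Big).\tag{3}$$

Third, a sum over $i\ne l$ is four times the average, over uniform subsets $E$, of the sum over $i\in E$, $l\notin E$. To bound its expected norm it suffices to treat each fixed $E$.

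Call a symmetric random tensor $\xi$ *regular* if it is a polynomial of bounded degree in a Gaussian vector and $\mathbb E\langle\xi,T\rangle^2\le C|T|^2$ for all tensors $T$. For a linear map $\mathcal A$ with Hilbert–Schmidt norm $|\mathcal A|$, regularity gives

$$\mathbb E|\mathcal A\xi|^2\le C|\mathcal A|^2.\tag{4}$$

In particular, an $a\times b$ flattening $A$ of $\xi$ satisfies $\mathbb EAA^\top\preceq CbI$ and $\mathbb EA^\top A\preceq CaI$.

If $x\sim N(0,S)$ with $|S-I|\le1/2$, its chi-square divergence from $N(0,I)$ is $\det(I-(S-I)^2)^{-1/2}-1\lesssim|S-I|^2$. Under $N(0,I)$ we have $\mathbb E\langle\mathcal H_j,T\rangle^2\le j!|T|^2$. Cauchy–Schwarz and hypercontractivity therefore show that $\mathcal H_j(x)$ is regular, and

$$|\mathbb E\mathcal H_j(x)|\lesssim|S-I|\quad(j\ge1),\qquad \mathbb E\mathcal H_j(x)=0\quad(j\text{ odd}).\tag{5}$$

Now fix $E$. For $l\notin E$ let $C_l$ be the vertical stack of the blocks $A_lA_i^\top$, $i\in E$. The squared norm of the corresponding submatrix of $\mathsf M$ is $\|\sum_lC_lC_l^\top\|$. Given the points in $E$, the summands are independent.

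For $v=(v_i)_{i\in E}$, the vector $C_l^\top v=\sum_iA_iA_l^\top v_i$ is linear in $A_l$. By (4),

$$\mathbb E_{x_l}|C_l^\top v|^2\lesssim\sum_{a=1}^d\Big|\sum_{i\in E}v_{i,a}A_i\Big|^2\le\Lambda|v|^2,\qquad \Lambda=\Big\|\sum_{i\in E}\operatorname{vec}(A_i)\operatorname{vec}(A_i)^\top\Big\|.$$

Inequality (2) gives $\mathbb E\Lambda\le L(n+d^{r+1})$.

Next, $\max_l\|C_l\|^2$ is the norm of $\sum_{i\in E}\bigoplus_{l\notin E}A_iA_l^\top A_lA_i^\top$. Condition on the points outside $E$. For unit $v\in\mathbb R^d$, (4) gives $\mathbb E_{x_i}|A_lA_i^\top v|^2\lesssim|A_l|^2$. Hence (2) and hypercontractivity yield

$$\mathbb E\max_l\|C_l\|^2\le Cn\,\mathbb E\max_l|A_l|^2+L\,\mathbb E\max_{i,l}|A_lA_i^\top|^2\le L(nd^{r+1}+d^{r+2}).$$

A last application of (2), with $n\ge d$, gives $\mathbb E\|\sum_lC_lC_l^\top\|\le Ln(n+d^{r+1})$. This proves (ii).

## 4 A robust test at the computational scale

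The test looks for weights that keep almost the whole sample and make its Hermite moments small in every direction. Under the null, the clean points supply such weights. Under the alternative, control of a higher moment, or of the tail, prevents the outliers from hiding the cumulants of the mixture. Bounding the influence of outliers through a certified higher moment follows [20, 21].

### 4.1 Cumulants of a law with $k$ atoms

**Lemma 4.1.** *Let $V$ be centered, with at most $k$ atoms in $[-2R,2R]$. Put $t=\mathbb EV^2$ and $K_r=\max_{3\le j\le r}|\kappa_j(V)|$, where $\kappa_j$ is the $j$th cumulant.*

*(i) We have $\mathbb EV^{2k}\lesssim K_{2k}$ and $K_{2k+2}\lesssim K_{2k}$.*

*(ii) Either $|V|\le6\sqrt{kt}$ almost surely, or $\mathbb E|V|^{2k-1}\lesssim K_{2k-1}$ and $K_{2k}\lesssim K_{2k-1}$.*

The two polynomials in the proof are those of [1, Lemmas 2.2 and 5.2]. In (ii) we retain the strictly negative Gaussian term, which gives the dichotomy.

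*Proof.* Assume $t>0$ and let $Z\sim N(0,t)$. By the moment–cumulant formula, the moments of $V$ and $Z$ through degree $r$ differ by $O(K_r)$. Since $|\kappa_j(V)|\lesssim\mathbb E|V|^j$ and $V$ is bounded, in each part the cumulant bound follows from the moment bound. We also use that a monic polynomial $\Pi$ of degree $m$ has $\mathbb E\Pi(Z)^2\ge t^m$.

For (i), take $\Pi$ monic of degree $k$, with bounded roots that include all atoms. Then $0=\mathbb E\Pi(V)^2\ge t^k-CK_{2k}$. Therefore $\mathbb EV^{2k}\lesssim t^k+K_{2k}\lesssim K_{2k}$.

For (ii), put $b=3\sqrt{kt}$ and suppose some atom exceeds $2b$. Let $\Pi$ be the monic polynomial whose roots are the atoms at most $b$. Its degree $m$ is at most $k-1$. The polynomial $g(x)=(x-b)\Pi(x)^2$ is nonnegative on the support of $V$, and it is at least $(x/2)^{2m+1}\gtrsim x^{2k-1}$ at atoms above $2b$.

The Hermite recurrence gives $\mathbb E[Z\Pi(Z)^2]\le2\sqrt{kt}\,\mathbb E\Pi(Z)^2$. Thus $\mathbb Eg(Z)\le-t^{m+1/2}\le-ct^{k-1/2}$. Comparing $\mathbb Eg(V)$ with $\mathbb Eg(Z)$ yields

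$$\mathbb E[V^{2k-1};V>2b]+t^{k-1/2}\lesssim K_{2k-1}.$$

Apply the same argument to $-V$ if some atom lies below $-2b$. The remaining atoms contribute $O(t^{k-1/2})$ to $\mathbb E|V|^{2k-1}$. □

### 4.2 Relaxed norms of Hermite averages

A pseudo-expectation $\tilde{\mathbb E}$ is a linear functional on polynomials in $u\in\mathbb R^d$ of degree at most $4k+4$. It sends $1$ to $1$, is nonnegative on squares, and vanishes on multiples of $|u|^2-1$. For a tensor of order $j\le2k+2$ put

$$\|T\|_*=\sup_{\tilde{\mathbb E}}\big|\tilde{\mathbb E}\langle T,u^{\otimes j}\rangle\big|.$$

This seminorm is computable to inverse-polynomial accuracy by semidefinite programming. It is at least $|\langle T,u^{\otimes j}\rangle|$ for every unit $u$. It is at most $\|A\|$ for every flattening $A$ of $T$, because $\|A\|(|y|^2+|y'|^2)\pm2y^\top Ay'$ is a sum of squares.

**Lemma 4.2.** *Let $\xi_1,\dots,\xi_m$, with $m\le n$, be independent centered regular tensors of order $2\le j\le2k+2$. If $n\ge d^{\lceil j/2\rceil}$, then*

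$$\mathbb E\Big\|\frac1n\sum_i\xi_i\Big\|_*\le L\,d^{j/4}/\sqrt n.$$

*Proof.* For even $j$, apply (3) to the square flattening.

Let $j=2r-1$. Fixing the first index to be $a$ gives symmetric $d^{r-1}\times d^{r-1}$ slices $\xi_{i,a}$. With $y=u^{\otimes(r-1)}$, Cauchy–Schwarz for $\tilde{\mathbb E}$ gives

$$\Big|\tilde{\mathbb E}\Big\langle\sum_i\xi_i,u^{\otimes j}\Big\rangle\Big|^2\le\tilde{\mathbb E}\sum_a\Big(\sum_iy^\top\xi_{i,a}y\Big)^2\le\tilde{\mathbb E}\sum_{i,a}(y^\top\xi_{i,a}y)^2+\Big\|\sum_{i\ne l}\sum_a\xi_{i,a}\otimes\xi_{l,a}\Big\|.$$

Let $B_i$ be the $d^{r-1}\times d^r$ flattening of $\xi_i$. By Lagrange's identity, $|u|^{2r-4}|B_iu^{\otimes r}|^2-\sum_a(y^\top\xi_{i,a}y)^2$ is a sum of squares. The first term on the right is therefore at most $\|\sum_iB_i^\top B_i\|$. By (2), its expectation is at most $L(nd^{r-1}+d^{2r-1})\le Lnd^{r-1}$.

For the second term fix a subset $E$. Put $T_a=\sum_{i\in E}\xi_{i,a}$ and $\Lambda=\|\sum_aT_a^2\|=\|\sum_{i\in E}B_i\|^2$. Inequality (3) gives $\mathbb E\Lambda\le Lnd^r$.

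Given the tensors in $E$, the symmetric matrices $Z_l=\sum_aT_a\otimes\xi_{l,a}$, $l\notin E$, are independent and centered. They satisfy $\|Z_l\|^2\le\Lambda|\xi_l|^2$. For a matrix $Y$ with $|Y|=1$, (4) gives

$$\mathbb E\Big|\sum_aT_aY\xi_{l,a}\Big|^2\lesssim d^{r-1}\sum_a|T_aY|^2\le d^{r-1}\Lambda,$$

so $\|\mathbb EZ_l^2\|\lesssim d^{r-1}\Lambda$. By (3),

$$\mathbb E\Big\|\sum_lZ_l\Big\|^2\le L(nd^{r-1}+d^{2r-1})\,\mathbb E\Lambda\le Ln^2d^{2r-1}.$$

Together the two terms give $\mathbb E\|\sum_i\xi_i\|_*^2\le Lnd^{j/2}$. □

Write $\bar\epsilon=\epsilon\log^{k+1}(e/\epsilon)$, with $\bar\epsilon=0$ when $\epsilon=0$, and set $C_0=2000$.

**Lemma 4.3.** *Let $x_1,\dots,x_m$, with $m\le n$, be independent $N(0,S)$, where $|S-I|\le1/2$ and $n\ge d^k$. With probability at least $0.99$, every set $E$ of at most $C_0\epsilon n$ indices and every $j\le2k$ satisfy*

$$\Big\|\frac1n\sum_{i\in E}\mathcal H_j(x_i)\Big\|_*\le C\bar\epsilon+L\sqrt{d^k/n}.$$

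*Proof.* The univariate polynomials $C(1+z^{2k})\pm\mathrm{He}_j(z)$ are nonnegative, hence sums of squares. Thus

$$|\tilde{\mathbb E}\,\mathrm{He}_j(u^\top x)|\le C\,\tilde{\mathbb E}[1+(u^\top x)^{2k}].$$

As a function of $x$, the right side is a sum of squares of polynomials of degree at most $k$. Its mean under $N(0,S)$ is bounded, since $\tilde{\mathbb E}(u^\top Su)^k\le\|S\|^k$. It therefore suffices to bound $n^{-1}\sum_{i\in E}f(x_i)^2$ uniformly over polynomials $f$ of degree at most $k$ with $\mathbb Ef^2=1$.

Put $\epsilon'=\max(\epsilon,1/n)$ and $b=C\log^k(e/\epsilon')$. Hypercontractivity gives $\mathbb E(f^2-f^2\wedge b)\le\epsilon'$. Moreover,

$$\frac1n\sum_{i\in E}f(x_i)^2\le C_0\epsilon b+\frac1n\sum_{i\le m}\big(f^2-f^2\wedge b\big)(x_i).$$

Let $\Phi$ be the vector of orthonormal polynomials of degree at most $k$. Hypercontractivity gives $\|\mathbb E|\Phi|^2\Phi\Phi^\top\|\lesssim d^k$. By (3) applied to $\Phi\Phi^\top-I$, the uniform deviation of $n^{-1}\sum f(x_i)^2$ from its mean has expectation at most $L\sqrt{d^k/n}$.

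The map $t\mapsto t^2\wedge b$ is $2\sqrt b$-Lipschitz. Symmetrization and contraction [18] bound the corresponding deviation for $f^2\wedge b$ by $C\sqrt{bd^k/n}$. Markov's inequality finishes the proof. □

### 4.3 The test

**Centering.** Replace disjoint triples of observations by

$$Y=(X_1+X_2-2X_3)/\sqrt6+G',$$

with independent $G'\sim N(0,I)$. Call $Y$ good if all three observations are clean, and bad otherwise. Good points are centered, and under the null they are Gaussian with covariance $S_0=\Sigma+I$. For $j\ge3$ this step multiplies the $j$th cumulant by $(2+(-2)^j)6^{-j/2}\ne0$.

Form two equal blocks and, changing $n$ by a constant factor, let $n$ denote their size. By Markov's inequality, each block has at most $300\epsilon n$ bad points with probability at least $0.99$.

**Whitening.** We use the following theorem of Diakonikolas, Kamath, Kane, Li, Moitra and Stewart [22]. Suppose $\epsilon'$ is sufficiently small, and at most an $\epsilon'$ fraction of at least $(d/\epsilon')^2\operatorname{polylog}(d/\epsilon')$ draws from $N(0,S_0)$ are replaced arbitrarily. Then a polynomial-time algorithm returns, with probability at least $9/10$, a matrix $\widehat S$ with

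$$|S_0^{-1/2}\widehat SS_0^{-1/2}-I|\lesssim\epsilon'\log(1/\epsilon').$$

Run it on the first block with $\epsilon'=300\epsilon+Ld/\sqrt n$. Reject if it exceeds its time bound or if the spectrum of $\widehat S$ leaves $[1/2,2(1+\lambda_+)]$. Otherwise put $x_i=\widehat S^{-1/2}Y_i$ on the second block.

**Reweighting.** Call $w\in[0,1]^n$ admissible if $\sum_i(1-w_i)\le C_0\epsilon n$. Define

$$T_j(w)=\frac1n\sum_iw_i\mathcal H_j(x_i),\qquad \tau_j=C_1\bar\epsilon+L_1d^{j/4}/\sqrt n\quad(j\ge3),\qquad \tau_2=\tau_4.$$

The constant $C_1\ge1$ and the logarithmic factor $L_1\ge(\log n)^k$ are chosen in Section 4.4. The first program is:

**(A)** Find an admissible $w$ with $\|T_j(w)\|_*\le\tau_j$ for $2\le j\le2k$, and also for $j=2k+2$ if $n\ge d^{k+1}$.

**Filtering.** This step is used only if $n<d^{k+1}$. Delete the points with $|x_i|^2>\varrho:=Cd\log n$. Form the matrix $\mathsf M$ of Section 3, with $r=k$, on the remaining points. While $\|\mathsf M\|>2n\tau_{2k+2}$, take a unit eigenvector $v=(v_i)$ whose eigenvalue has the largest modulus. Delete one point, choosing $i$ with probability $|v_i|^2$, and restrict $\mathsf M$ to the rest. The second program is:

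**(B)** Find an admissible $w$, supported on the surviving points, with $\|T_j(w)\|_*\le\tau_{2k}$ for $2\le j\le2k$.

Both programs are convex. In polynomial time, the ellipsoid method either finds weights that meet twice the tolerances or correctly reports that the original program is infeasible. The test accepts exactly when it finds weights for (A) and, where required, for (B).

Since $N_*\le(ed/h)^C$, the hypothesis of Theorem 2.2 lets us assume $n\ge LN_*$ for any prescribed logarithmic factor $L$. In particular $n\ge Ld^k$.

### 4.4 Acceptance under the null

Condition on the good and bad labels and on a successful whitening step. The good points are then independent $N(0,S)$ with

$$|S-I|\le C\bar\epsilon+Ld/\sqrt n\le1/2.$$

Let $w$ be their indicator. Apply Lemma 4.2 to $\mathcal H_j(x_i)-\mathbb E\mathcal H_j(x_i)$, and bound the mean by (5). The mean vanishes for odd $j$. For even $j$ it is covered by $\tau_j$, since $d\le d^{j/4}$ for $j\ge4$ and $\tau_2=\tau_4$. For large $C_1$ and $L_1$, these weights solve (A) with half the tolerances, with probability at least $0.99$.

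Suppose $n<d^{k+1}$. By Gaussian norm concentration and Theorem 3.1(ii), with probability at least $0.98$ all good points pass the norm cutoff and their submatrix of $\mathsf M$ has norm at most $n\tau_{2k+2}$. The same bound then holds for every subset of the good points.

At a deletion step, split the eigenvector into good and bad parts $v_g,v_b$. The good rows of the eigenvalue equation give

$$\|\mathsf M\|\,|v_g|\le\tfrac12\|\mathsf M\|\,|v_g|+\|\mathsf M\|\,|v_b|.$$

Thus $|v_b|^2\ge1/5$, and each step removes a bad point with probability at least $1/5$. On this event the expected number of deletions is at most $15\epsilon n$, so it exceeds $1500\epsilon n$ with probability at most $0.01$.

The indicator of the surviving good points is therefore admissible. By Lemma 4.3 it solves (B), after enlarging $C_1$ and $L_1$. The failure probabilities sum to less than $1/3$.

### 4.5 Rejection under the alternative

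Condition on the first block, and assume that $\widehat S$ passed the spectral check. The centered support of $\mu$ spans at most $k-1$ dimensions. Some vector $v$ in an orthonormal basis of that span therefore satisfies

$$\|V\|_{L^q}\ge\|V\|_{L^p}\ge h/k,\qquad V=v^\top(U-\mathbb EU).\tag{6}$$

Put $u=\widehat S^{1/2}v/|\widehat S^{1/2}v|$ and $z_i=u^\top x_i$. For a good point, $z_i$ is centered and sub-Gaussian with a bounded constant. Its cumulants of orders $3,\dots,2k+2$ are those of $V$, multiplied by factors whose moduli are bounded above and away from zero.

Let $a_j=\mathbb E\,\mathrm{He}_j(z_i)$ for a good point, and put $\alpha_r=\max_{2\le j\le r}|a_j|$. The formal identity

$$\sum_{j\ge0}\frac{a_js^j}{j!}=\exp\Big(\frac{a_2s^2}{2}+\sum_{j\ge3}\frac{\kappa_j(z_i)s^j}{j!}\Big)$$

and the boundedness of its low-order coefficients give

$$\alpha_r\asymp|a_2|+K_r\quad(3\le r\le2k+2),\qquad K_3\asymp|a_3|.\tag{7}$$

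With probability at least $0.9$, there are at most $300\epsilon n$ bad points and, for all admissible $w$ and all $j\le2k+2$,

$$\Big|\frac1n\sum_{i\text{ good}}w_i\mathrm{He}_j(z_i)-a_j\Big|\lesssim\bar\epsilon+n^{-1/2}.$$

For unit weights this is Chebyshev's inequality. For $\epsilon>0$ and $b=C\log^{k+1}(e/\epsilon)$, reweighting changes the average by at most

$$C_0\epsilon b+\frac1n\sum_{i\text{ good}}(|\mathrm{He}_j(z_i)|-b)_+.$$

The last term has mean at most $\epsilon$, so Markov's inequality applies.

Work on this event and suppose that the test accepts. For weights returned by the test, put $\beta_j=n^{-1}\sum_{i\text{ bad}}w_i|z_i|^j$. We have $|\mathrm{He}_j(z)|\lesssim1+|z|^j$, and $\mathrm{He}_j(z)\ge z^j/2-C$ for even $j$. A constraint of order $j$ with tolerance $\tau$ therefore implies

$$|a_j|\lesssim\tau+\beta_j,\qquad\text{and, for even }j,\qquad\beta_j\lesssim\tau+|a_j|.\tag{8}$$

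Hölder's inequality gives $\beta_j\lesssim\epsilon^{1-j/l}\beta_l^{j/l}\lesssim\epsilon+\beta_l$ for $j<l$.

**Cumulants through order $2k$.** We claim that

$$K_{2k}\lesssim\tau_{2k}+\epsilon^{1/(k+1)}\tau_{2k+2}^{k/(k+1)}.\tag{9}$$

If $n\ge d^{k+1}$, use the weights from (A). Lemma 4.1(i) and (7) give $|a_{2k+2}|\lesssim\alpha_{2k}$. By (8),

$$\alpha_{2k}\lesssim\tau_{2k}+\beta_{2k}\lesssim\tau_{2k}+\epsilon^{1/(k+1)}(\tau_{2k+2}+\alpha_{2k})^{k/(k+1)}.$$

Young's inequality absorbs the occurrence of $\alpha_{2k}$ on the right at a cost $O(\epsilon)$. This proves (9).

If $n<d^{k+1}$, use the weights from (B). The stopping rule and Theorem 3.1(i) give, for $t\ge t_0$,

$$\beta_{2k}\lesssim\epsilon t^{2k}+\tau_{2k+2}/t^2+\varrho^k/n.$$

Take $t=t_0(\tau_{2k+2}/\epsilon)^{1/(2k+2)}$; if $\epsilon=0$, then $\beta_{2k}=0$. Since $\varrho^k/n\lesssim\tau_{2k}$ and $\alpha_{2k}\lesssim\tau_{2k}+\beta_{2k}$, we again obtain (9).

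Fix a small $\delta>0$. The conditions $\bar\epsilon\le ch^q$ and $n\ge LN_1$ make the right side of (9) at most $\delta h^{2k}$. Indeed, the sampling parts of its two terms require

$$n\ge Ld^kh^{-4k}\qquad\text{and}\qquad n\ge Ld^{k+1}\epsilon^{2/k}h^{-4k-4}.$$

Lemma 4.1(i) then gives $\|V\|_{L^{2k}}\lesssim\delta^{1/(2k)}h$. In the first case of Lemma 4.1(ii) we have $\|V\|_{L^q}\lesssim\|V\|_{L^2}$, which contradicts (6) for small $\delta$.

**Cumulants through order $2k-1$.** In the second case of Lemma 4.1(ii), (7) gives $|a_{2k}|\lesssim\alpha_{2k-1}$. Use the weights from (A). By (8),

$$\beta_{2k}\lesssim\tau_{2k}+\alpha_{2k-1}\lesssim\tau_{2k}+\beta_{2k-1}\lesssim\tau_{2k}+\epsilon^{1/(2k)}\beta_{2k}^{1-1/(2k)}.$$

Young's inequality gives $\beta_{2k}\lesssim\tau_{2k}$. Applying (8) once more,

$$K_{2k-1}\lesssim\tau_{2k-1}+\epsilon^{1/(2k)}\tau_{2k}^{1-1/(2k)}.\tag{10}$$

For $k\ge3$ this uses $\tau_2=\tau_4\le\tau_{2k-1}$. For $k=2$ it uses $K_3\asymp|a_3|$, so the constraint of order two is not needed.

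The conditions $\bar\epsilon\le ch^q$ and $n\ge LN_2$ make the right side of (10) at most $\delta h^q$. Here the two requirements are

$$n\ge Ld^{k-1/2}h^{-2q}\qquad\text{and}\qquad n\ge Ld^k\epsilon^{2/(2k-1)}h^{-4kq/(2k-1)}.$$

Boundedness and Lemma 4.1(ii) now give $\mathbb E|V|^q\lesssim\mathbb E|V|^{2k-1}\lesssim\delta h^q$, which again contradicts (6). The test therefore rejects with probability at least $0.9$. This proves Theorem 2.2.

## References

[1] S. Schubr. Sharp minimax rates for Gaussian location mixtures with unknown covariance. Luminary Oddities, fourth edition, November 2026.

[2] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020.

[3] N. Doss, Y. Wu, P. Yang, and H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51(1):62–95, 2023.

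[4] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[5] V. Feldman, E. Grigorescu, L. Reyzin, S. S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2):8, 2017.

[6] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017. arXiv:1611.03473.

[7] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.

[8] I. Diakonikolas, S. Karmalkar, S. Pang, and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

[9] C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

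[10] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203, 2024.

[11] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273, 2023.

[12] A. Liu and A. Moitra. Settling the robust learnability of mixtures of Gaussians. arXiv:2011.03622, 2020.

[13] A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. arXiv:2012.02119, 2020.

[14] M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021. arXiv:2009.06107.

[15] G. H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15(2):318–334, 1973.

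[16] S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

[17] R. Ge and T. Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. *APPROX/RANDOM*, 2015.

[18] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[19] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser, 2016.

[20] P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[21] S. B. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

[22] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017. arXiv:1703.00893.
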